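# On the model accuracy required by derivative-free trust-region algorithms with two radii

Claude

*Autonomous unpublished manuscript*

**Abstract** Verdério, Karas, Pedroso and Scheinberg proved global convergence of a trust-region algorithm with a separate sampling radius $\delta_k$, for quadratic models whose error at well-poised sample points is $O(\delta_k^2)$. We determine how far this tolerance can be relaxed to $O(\delta_k^\alpha)$, $1<\alpha\le2$, when the errors are worst-case and the acceptance test is exact. For coercive unconstrained problems and a sufficient decrease test, stationarity of all accumulation points is guaranteed if and only if $\alpha>4/3$ for Morse functions, $\alpha\ge3/2$ for analytic functions, and $\alpha=2$ for $C^\infty$ functions. With a single radius, every $\alpha>1$ suffices. For $\alpha<2$ and standard parameter ranges, we obtain matching upper and lower bounds on the number of iterations, which are exponential if the trust-region radius is not bounded. Finally, we consider sample values with errors of order $\delta_k^\alpha$. Support vector regression with a tube wider than the error bound removes both failures when the gradients are bounded. Interpolation, or any tube narrower than the error bound, removes neither.

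**Keywords** Derivative-free optimization · Trust region · Worst-case complexity · Łojasiewicz inequality · Support vector regression

**Mathematics Subject Classification** 90C56 · 65K05 · 90C60

## 1 Introduction

This paper concerns the problem

$$
\text{minimize } f(x)\quad\text{subject to } x\in\Omega, \tag{1}
$$

in which $\Omega\subset\mathbb R^n$ is non-empty, closed and convex, and the derivatives of the smooth function $f$ cannot be evaluated.

Trust-region methods that use one radius for both sampling and stepping were analysed for unconstrained problems by Conn et al. (2009a) and for convex constraints by Conejo et al. (2013). Their complexity was studied by Garmanjani et al. (2016) and Chaudhry and Scheinberg (2025). Verdério et al. (2017) made two changes to this framework. Following the software of Powell (2006), they separated the sampling radius $\delta_k$ from the trust-region radius $\Delta_k$. To admit support vector regression, they also allowed the model to differ from $f$ by $\kappa\delta_k^2$ at the sample points. Under sufficient decrease, they proved that every accumulation point is stationary.

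We ask whether the tolerance can be relaxed to $\kappa\delta_k^\alpha$ with $1<\alpha<2$. A quadratic model needs about $n^2/2$ function values, while the acceptance test needs one, so it is attractive to compute the former less accurately. The error in the model gradient still tends to zero, and with one radius this is enough. With two radii, the answer depends on the objective. For coercive $f$, $\Omega=\mathbb R^n$, well-poised sample sets and sufficient decrease, Corollary 1 and Theorems 3 and 4 give the following thresholds. The counterexamples have two variables.

| Class of objectives | All accumulation points are guaranteed to be stationary if and only if |
|---|---|
| $C^2$ with non-degenerate critical points (Morse) | $\alpha>4/3$ |
| Real analytic, or polynomial | $\alpha\ge 3/2$ |
| $C^\infty$ | $\alpha=2$ |

We also find the worst-case number of iterations needed to reach accuracy $\varepsilon$. Write $a=\alpha-1\in(0,1)$. The upper bounds below hold for all parameters of the algorithm. The lower bounds hold for the standard ranges given in Theorem 5 and use a convex function of three variables.

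| Radii | Worst-case number of iterations |
|---|---|
| $\delta_k=\Delta_k$ | $\Theta(\varepsilon^{-(3-a)/a})$ |
| Two radii, $\Delta_k$ bounded | $\Theta(\varepsilon^{-\max\{(3-a)/a,\ 1+1/a^2\}})$ |
| Two radii, no bound on $\Delta_k$ | $\exp(\Theta(\varepsilon^{-(3-a)/a}))$ |

For the original tolerance $\alpha=2$, the same arguments show exactly what the stopping test on $\delta_k$ certifies. The examples also separate interpolation from support vector regression in the worst case, a comparison that Verdério et al. (2017) made numerically.

The closest later work includes the error bounds of Schwertner and Sobral (2022) for underdetermined models with tolerance $\kappa\delta_k^2$. Complexity bounds for methods with a separate sampling length, and gradient errors proportional to it, were given by Schwertner and Sobral (2025) and Davar and Grapiglia (2025). For $\alpha<2$ the model Hessians may be unbounded. Hessians that grow at a prescribed rate in $k$ were studied by Powell (1984), Leconte and Orban (2023) and Diouane et al. (2024), who obtained an exponential complexity bound for linear growth. Here no such rate is available, since $\delta_k$ may decrease geometrically. Yuan (1998) constructed non-stationary accumulation points for a trust-region method that accepts any decrease. In our examples of this phenomenon, every trial step achieves at least the full predicted decrease. The use of the Łojasiewicz inequality for descent methods is due to Absil et al. (2005), among others. We use it to control the ratio of the two radii.

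The objective is subject to the following assumptions.

**A1** *The function $f$ is $C^1$, and $\nabla f$ is $L$-Lipschitz on a convex set that contains all the trust regions.*

**A2** *There is a constant $f_{\rm low}$ such that $f\ge f_{\rm low}$ on $\Omega$.*

Verdério et al. (2017) state A1 on a sufficiently large bounded domain. We allow unbounded sets, and the diameter of the region visited in our exponential examples grows as $\varepsilon\to0$.

### 1.1 Structure of the paper

Section 2 recalls the algorithm and proves the positive results. Section 3 constructs runs with non-stationary accumulation points. Section 4 gives the lower complexity bounds and analyses the stopping test. Section 5 applies these results to interpolation and support vector regression.

### 1.2 Notation

Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. We write $B(x,r)$ for a closed ball, $e_i$ for a coordinate vector and $P_\Omega$ for the projection onto $\Omega$. The letters $c$ and $C$ denote positive constants that may change from line to line. We always put $a=\alpha-1$.

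## 2 Trust-region algorithm

At the iterate $x^k\in\Omega$, the model is

$$
m_k(x^k+d)=b_k+g_k^\top d+\tfrac12 d^\top H_kd ,
$$

with $H_k$ symmetric. The stationarity measures of the problem and of the model are

$$
\chi(x)=\|P_\Omega(x-\nabla f(x))-x\|,\qquad \pi_k=\|P_\Omega(x^k-g_k)-x^k\|.
$$

We write $\chi_k=\chi(x^k)$. The subproblem is to minimize $m_k(x^k+d)$ subject to $x^k+d\in\Omega$ and $\|d\|\le\Delta_k$. A step $d^k$ is any feasible point of the subproblem such that

$$
m_k(x^k)-m_k(x^k+d^k)\ge\kappa_c\pi_k\min\Big\{\frac{\pi_k}{1+\|H_k\|},\Delta_k,1\Big\}, \tag{2}
$$

where $\kappa_c\in(0,1/2]$ is fixed. When $\Omega=\mathbb R^n$, exact solutions satisfy (2). The ratio of actual to predicted decrease is

$$
\rho_k=\frac{f(x^k)-f(x^k+d^k)}{m_k(x^k)-m_k(x^k+d^k)} .
$$

**Algorithm 1** (Verdério et al. 2017)

*Data:* $x^0\in\Omega$, $\beta>0$, $\delta_0=\Delta_0>0$, $0<\tau_1<1\le\tau_2$, and $0\le\eta<\eta_1\le\eta_2$ with $\eta_1<1$.

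For $k=0,1,\dots$, build $m_k$ and proceed as follows.

1. If $\delta_k>\beta\pi_k$, set $x^{k+1}=x^k$ and $\delta_{k+1}=\tau_1\delta_k$, and choose $\Delta_{k+1}\in[\delta_{k+1},\Delta_k]$.
2. Otherwise, compute a step $d^k$. Set $x^{k+1}=x^k+d^k$ if $\rho_k\ge\eta$, and $x^{k+1}=x^k$ if not. Multiply both radii by $\tau_1$ if $\rho_k<\eta_1$, and by $\tau_2$ if $\rho_k>\eta_2$ and $\|d^k\|=\Delta_k$. Keep them unchanged in the remaining case.

We call iterations of the first kind *critical* and those of the second kind *trial* iterations. A trial iteration is *accepted* if $\rho_k\ge\eta$ and *successful* if $\rho_k\ge\eta_1$. Sufficient decrease means $\eta>0$.

The ratio $r_k=\delta_k/\Delta_k\in(0,1]$ satisfies

$$
r_{k+1}=r_k\ \text{ at trial iterations},\qquad r_{k+1}\ge\tau_1\delta_k/\Delta_k\ \text{ at critical iterations}. \tag{3}
$$

Choosing $\Delta_{k+1}=\delta_{k+1}$ at critical iterations gives a method with one radius. The experiments of Verdério et al. (2017) use $\Delta_{k+1}=\Delta_k$, in which case $r_k$ never increases.

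Let $N=(n+1)(n+2)/2$. The models are built on sample sets $X_k$ and satisfy the next two assumptions.

**A3** *The set $X_k\subset B(x^k,\delta_k)$ has $N$ points and is $\Lambda$-poised for quadratic interpolation in this ball. That is, its Lagrange polynomials exist and are bounded there by $\Lambda$ in absolute value (Conn et al. 2009b).*

**A4** *There are $\kappa\ge0$ and $\alpha\in(1,2]$ such that $|m_k(y)-f(y)|\le\kappa\delta_k^\alpha$ for all $k$ and $y\in X_k$.*

The exponent $\alpha=1$ must be excluded. For $f(x)=\kappa\sin x_1$ and $x^0=0$, it would allow $m_k\equiv0$ for all $k$, and the algorithm would never move.

Put

$$
E_k=\|g_k-\nabla f(x^k)\|,\qquad h_k=1+L+\|H_k\|.
$$

Since $P_\Omega$ is non-expansive, $|\chi_k-\pi_k|\le E_k$. The following three lemmas adapt standard arguments to A4.

**Lemma 1** *Under A1, A3 and A4, there is $M\ge1$, depending only on $n,\Lambda,L,\kappa$, such that*

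$$
E_k\le M\max\{\delta_k^a,\delta_k\},\qquad h_k\le M\max\{\delta_k^{a-1},1\}.
$$

*Proof* Let $q(d)=m_k(x^k+d)-f(x^k)-\nabla f(x^k)^\top d$. At the sample points, $|q|\le\kappa\delta_k^\alpha+L\delta_k^2/2$. By Lagrange's formula, $|q|\le Q:=N\Lambda(\kappa\delta_k^\alpha+L\delta_k^2/2)$ on $B(0,\delta_k)$. The identities

$$
q(d)-q(-d)=2(g_k-\nabla f(x^k))^\top d,\qquad q(d)+q(-d)-2q(0)=d^\top H_kd
$$

give $E_k\le Q/\delta_k$ and $\|H_k\|\le4Q/\delta_k^2$. ∎

**Lemma 2** *Assume A1 and let $c_0=\kappa_c(1-\eta_1)/2$. A trial iteration with $\Delta_k\le1$ and $\max\{E_k,h_k\Delta_k\}\le c_0\pi_k$ is successful and decreases $f$ by at least $\eta_1\kappa_c\pi_k\Delta_k$.*

*Proof* By (2), the predicted decrease is at least $\kappa_c\pi_k\Delta_k$. It differs from the actual decrease by at most $E_k\Delta_k+h_k\Delta_k^2/2\le(1-\eta_1)\kappa_c\pi_k\Delta_k$. ∎

**Lemma 3** *Under A1–A4, there is $c>0$ such that, for every $t\in(0,1]$, a successful iteration with $\delta_k\ge t$ decreases $f$ by at least $ct^{3-a}$. Moreover, $\delta_k\to0$.*

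*Proof* Such an iteration has $\pi_k\ge t/\beta$, $\Delta_k\ge t$ and $h_k\le Mt^{a-1}$. The first claim follows from (2).

By A2, there are finitely many such iterations for each $t$. After the last one, $\delta_k\ge t$ implies $\delta_{k+1}=\tau_1\delta_k$, and $\delta_k<t$ implies $\delta_{k+1}<\tau_2t$. Hence $\limsup\delta_k\le\tau_2t$ for every $t$. ∎

### 2.1 Complexity analysis

In the next theorem, the constants depend only on $M$, $\alpha$, the parameters of the algorithm, an upper bound on $f(x^0)-f_{\rm low}$, and the bound $\bar\Delta$ or $\bar h$ where one is assumed.

**Theorem 1** *Assume A1–A4. Let $\varepsilon\in(0,1/2]$ and suppose that $\chi_k>\varepsilon$ for all $k<K$. Then:*

*(i) $K\le\exp(C\varepsilon^{-(3-a)/a})$.*

*(ii) If $\Delta_k\le\bar\Delta$ for all $k$, then $K\le C\varepsilon^{-\max\{(3-a)/a,\ 1+1/a^2\}}$.*

*(iii) If $\delta_k=\Delta_k$ for all $k$, then $K\le C\varepsilon^{-(3-a)/a}$.*

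*(iv) If $h_k\le\bar h$ for all $k$, then $K\le C\varepsilon^{-2/a}$. By Lemma 1, this case applies whenever $\alpha=2$.*

*Proof* Let $s=\varepsilon^{1/a}\le\varepsilon$ and $c_1=\min\{(2M)^{-1/a},\beta/2\}$. By Lemma 1, for $k<K$,

$$
\delta_k\le c_1s\quad\Longrightarrow\quad \pi_k\ge\varepsilon/2\ \text{ and $k$ is a trial iteration}. \tag{4}
$$

Define

$$
r=\min_{k\le K}r_k,\qquad c_2=\min\Big\{c_1,\Delta_0,\Big(\frac{c_0}{2M}\Big)^{1/a}\Big\},\qquad \Delta_*=c_2\,s\,r^{(1-a)/a}.
$$

If $k<K$ and $\Delta_k\le\Delta_*$, then (4) applies and

$$
\max\{E_k,h_k\Delta_k\}\le Mr^{a-1}\Delta_k^a\le c_0\varepsilon/2 .
$$

The iteration is then successful by Lemma 2. After a critical iteration, (4) gives $\Delta_{k+1}\ge\tau_1\delta_k>\tau_1\Delta_*$. By induction,

$$
\Delta_k\ge\tau_1\Delta_*,\qquad \delta_k\ge r\Delta_k\ge\tau_1c_2\,s\,r^{1/a}\qquad(k\le K). \tag{5}
$$

Let $S$ be the number of successful iterations before $K$. Those with $\delta_k>c_1s$ decrease $f$ by at least $cs^{3-a}$, by Lemma 3. For the others, (5) and Lemma 1 give $h_k\le C\varepsilon/\Delta_*$, so by (2), (4) and (5) they decrease $f$ by at least $c\varepsilon\Delta_*$. Thus

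$$
S\le C\big(s^{a-3}+s^{-1-a}r^{-(1-a)/a}\big).
$$

Comparing $\delta_K\le\delta_0\tau_2^S\tau_1^{K-S}$ with (5), we obtain

$$
K\le C\big(s^{a-3}+s^{-1-a}r^{-(1-a)/a}+\log(1/r)\big). \tag{6}
$$

It remains to bound $r$. Let $J$ be the number of critical iterations before $K$, and put $\hat\delta_k=\max\{\delta_k,\tau_1c_1s\}$. By (4), each critical iteration multiplies $\hat\delta_k$ by $\tau_1$. The sequence $\hat\delta_k$ increases only at successful iterations with $\delta_k\ge\tau_1c_1s/\tau_2$, and then by a factor of at most $\tau_2$. If $S'$ is the number of these iterations, then

$$
\tau_1c_1s\le\hat\delta_K\le\max\{\delta_0,1\}\,\tau_2^{S'}\tau_1^{J}. \tag{7}
$$

Lemma 3 gives $S'\le Cs^{a-3}$, and (3) gives $r\ge r_0\tau_1^J$. In case (ii), (3) and (4) also give $r\ge\min\{r_0,\tau_1c_1s/\bar\Delta\}$. Therefore, in cases (i), (ii) and (iii) respectively,

$$
r\ge\exp(-Cs^{a-3}),\qquad r\ge cs,\qquad r=1. \tag{8}
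$$

Substitution in (6) proves these three statements.

For (iv), replace $\Delta_*$ by $\min\{c_2,c_0/(2\bar h)\}s$. The argument leading to (5) now gives $\Delta_k\ge cs$. Every trial iteration has $\pi_k\ge\min\{\varepsilon/2,c_1s/\beta\}\ge cs$, so (2) gives $S\le Cs^{-2}$. By (7) and $S'\le S$, we have $J\le Cs^{-2}$. Finally, $cs\le\Delta_K\le\Delta_0\tau_2^S\tau_1^{K-S-J}$ yields $K\le Cs^{-2}$. ∎

### 2.2 Convergence analysis

We say that the *Łojasiewicz inequality* holds at $\bar x\in\Omega$ with exponent $\theta>0$ if, for some $c>0$,

$$
\chi(x)\ge c\,|f(x)-f(\bar x)|^\theta\quad\text{for all $x\in\Omega$ near $\bar x$}. \tag{9}
$$

At a non-stationary point, this holds for every $\theta$ by continuity.

**Theorem 2** *Under A1–A4, $\liminf\chi_k=0$. Moreover, $\chi_k\to0$ in each of the following cases:*

*(i) $\inf_k\delta_k/\Delta_k>0$.*

*(ii) $\eta>0$ and $\{H_k\}$ is bounded.*

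*(iii) $\eta>0$, $\{x^k\}$ is bounded, (9) holds with exponent $\theta$ at every accumulation point, and*

$$
\alpha>1+\frac{\theta}{1+\theta}.
$$

*Proof* The proof of Theorem 1(i) does not use the equality $\delta_0=\Delta_0$. It therefore applies to every tail of the run, which gives $\liminf\chi_k=0$.

Let $f_*=\lim f(x^k)$ and $t_k=f(x^k)-f_*$, so that $t_k$ decreases to zero. Suppose that $\chi_k\ge2\gamma>0$ for infinitely many $k$. Take a large such $k$, and let $\ell>k$ be the first index with $\chi_\ell\le\gamma$.

By Lemmas 1 and 3, every $j\in[k,\ell)$ is a trial iteration with $\pi_j\ge\gamma/2$ and $\delta_j\le1$. Hence $r_j=r_k$ and

$$
h_j\Delta_j\le Mr_k^{a-1}\Delta_j^a. \tag{10}
$$

Let $\mathcal A$ be the set of accepted iterations in $[k,\ell)$. Since $\chi$ is $(2+L)$-Lipschitz,

$$
\sum_{j\in\mathcal A}\Delta_j\ge\|x^\ell-x^k\|\ge\frac{\gamma}{2+L}. \tag{11}
$$

In case (i), $\Delta_j\to0$ and $E_j\to0$. By (10), Lemma 2 applies to every $j\in[k,\ell)$ once $k$ is large. Then (11) bounds $t_k$ away from zero, a contradiction.

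In the other two cases, (2) gives

$$
t_k\ge\frac{\eta\kappa_c\gamma}{2}\sum_{j\in\mathcal A}\min\Big\{\frac{\gamma}{2h_j},\Delta_j,1\Big\}. \tag{12}
$$

If $h_j\le\bar h$, the sum is at least $\min\{\gamma/(2\bar h),\gamma/(2+L),1\}$. This contradiction proves (ii).

In case (iii), the radii $\Delta_j$ have an upper bound $\bar\Delta$, because $\Delta_j$ increases only after an accepted step of length $\Delta_j$. By (10), each term of the sum in (12) is at least $cr_k^{1-a}\Delta_j$. Hence, for all large $k$ with $\chi_k\ge2\gamma$,

$$
t_k\ge c\,r_k^{1-a}>0. \tag{13}
$$

The set of accumulation points is compact and $f=f_*$ on it. Thus there is $k_0$ such that $\chi_i\ge ct_i^\theta$, $\delta_i\le1$ and $t_i\le1$ for all $i\ge k_0$. At a critical iteration $i\ge k_0$,

$$
ct_i^\theta\le\pi_i+E_i\le(1/\beta+M)\,\delta_i^a ,
$$

so $r_{i+1}\ge\tau_1\delta_i/\bar\Delta\ge ct_i^{\theta/a}$. The ratio changes only at critical iterations and $t_i$ is non-increasing. Therefore $r_k\ge ct_k^{\theta/a}$ for all $k\ge k_0$.

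Now (13) gives $t_k\ge ct_k^{\theta(1-a)/a}$ with $t_k>0$, for infinitely many $k$. The hypothesis on $\alpha$ says that $\theta(1-a)/a<1$, so this contradicts $t_k\to0$. ∎

**Corollary 1** *Assume A1–A4, $\Omega=\mathbb R^n$ and $\eta>0$, and let $\{x^k\}$ be bounded. Then $\nabla f(x^k)\to0$ if $\alpha=2$, if $f$ is real analytic and $\alpha\ge3/2$, or if $f$ is a $C^2$ Morse function and $\alpha>4/3$.*

*Proof* The first case is the theorem of Verdério et al. (2017), and follows from Theorem 2(ii). An analytic function satisfies (9) at each point with some $\theta<1$ (Łojasiewicz 1963). By compactness, one $\theta<1$ serves for all accumulation points. At a non-degenerate critical point, Taylor's formula gives (9) with $\theta=1/2$. Apply Theorem 2(iii). ∎

## 3 Non-stationary accumulation points

We now show that none of these thresholds can be lowered. Throughout this section, $\Omega=\mathbb R^2$, the parameters of Algorithm 1 are arbitrary, and $\Delta_{k+1}=\Delta_k$ at critical iterations.

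All models in Sections 3 and 4 have $b_k=f(x^k)$, so that

$$
|m_k-f|\le E_k\delta_k+\tfrac12(L+\|H_k\|)\delta_k^2\quad\text{on }B(x^k,\delta_k). \tag{14}
$$

We verify the tolerance on this whole ball. The examples are therefore valid for every choice of sample sets.

The first lemma prescribes a step by means of the BFGS formula.

**Lemma 4** *Suppose that*

$$
g^\top d<0,\qquad \|d\|<\Delta_k,\qquad \delta_k\le\beta\|g\|,\qquad f(x^k)-f(x^k+d)\ge\tfrac12|g^\top d|.
$$

*Put $\mu=\|g\|^2/|g^\top d|$. There is a strictly convex model with $g_k=g$ and $\|H_k\|\le2\mu$ for which $d$ is the unique solution of the subproblem. With this step, $\rho_k\ge1$, $x^{k+1}=x^k+d$, and both radii are unchanged.*

*Proof* Take

$$
H_k=\frac{gg^\top}{|g^\top d|}+\mu\Big(I-\frac{dd^\top}{\|d\|^2}\Big).
$$

Both terms are positive semidefinite and have norm at most $\mu$. Their kernels meet only at zero, because $g^\top d\ne0$. Since $H_kd=-g$, the model has its minimum at $x^k+d$, and the predicted decrease is $|g^\top d|/2$. ∎

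The examples are built from the coercive $C^2$ function

$$
F(z)=\|z\|^p\big(\|z\|^2-4z_1+1\big),\qquad p\ge2 .
$$

Its zero set consists of the origin and a circle. The segment from the origin to $v^*=(1/2,\sqrt3/2)$ is tangent to the circle at $v^*$. The iterates will alternate between the two ends of a scaled copy of this segment.

**Lemma 5** *The origin is a strict local minimizer of $F$, at which (9) holds with $\theta=1-1/p$. There are exactly two other critical points, and both are non-degenerate. Moreover, $\nabla F(v^*)\ne0$, and for small $t>0$ there are points $v(t)$ such that*

$$
\|v(t)\|<1,\qquad F(v(t))=v(t)^\top\nabla F(v(t))=t,\qquad \lim_{t\to0}v(t)=v^*. \tag{15}
$$

*Proof* With $q(z)=\|z\|^2-4z_1+1$,

$$
\nabla F(z)=\|z\|^{p-2}\big[(pq(z)+2\|z\|^2)z-4\|z\|^2e_1\big].
$$

As $z\to0$, we have $F(z)\sim\|z\|^p$ and $\|\nabla F(z)\|\sim p\|z\|^{p-1}$. This proves the first claim.

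Any other critical point has the form $(\xi,0)$, where $(p+2)\xi^2-4(p+1)\xi+p=0$. This equation has two simple positive roots, so $\partial_{11}F\ne0$ at both points. There we also have $\partial_{12}F=0$ and $\partial_{22}F=4\xi^{p-1}\ne0$.

Next, $\nabla F(v^*)=2v^*-4e_1\ne0$, and

$$
z^\top\nabla F(z)-F(z)=\|z\|^p\big[(p+1)\|z\|^2-4pz_1+p-1\big].
$$

For each $\varrho$ near $1$, the bracket vanishes at exactly one point with $\|z\|=\varrho$ and $z_2>0$. This point tends to $v^*$ as $\varrho\to1$, and the value of $F$ there is $\varrho^p(1-\varrho^2)/p$. Taking $\varrho$ slightly below $1$ gives (15). ∎

### 3.1 Functions with a given Łojasiewicz exponent

**Theorem 3** *Let $p\ge2$, $\theta=1-1/p$, $\kappa>0$ and*

$$
1<\alpha\le1+\frac{\theta}{1+\theta}=\frac{3p-2}{2p-1}.
$$

*Put $R=\Delta_0/2$ and $f(x)=AF(x/R)$. For every sufficiently small $A>0$, Algorithm 1 has a run satisfying A1, A2 and A4 whose accumulation points are the local minimizer $0$ and the non-stationary point $Rv^*$. Every trial step is the exact minimizer of a strictly convex model and has $\rho_k\ge1$.*

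*Proof* The iterates will lie in the interior of $B(0,R)$, and $\Delta_k=2R$ will hold for all $k$. Hence all steps are shorter than $\Delta_k$, and A1 holds on $B(0,3R)$.

For a small $t_0\in(0,1]$, put $t_j=4^{-j}t_0$ and $y^j=Rv(t_j)$. Let $u^j=\lambda_jy^j$, where $\lambda_j$ is the smallest positive number with $f(u^j)=At_j/2$. The behaviour of $F$ at the origin gives $\lambda_j=O(t_j^{1/p})$, so we may assume $\lambda_j\le1/2$. It also shows that there is a constant $D$, depending only on $p$ and $R$, such that for all small $t_0$,

$$
L\le AD,\qquad \|\nabla f(y^j)\|\le AD,\qquad \|\nabla f(u^j)\|\le AD\,t_j^\theta .
$$

Define the decreasing sequence $\bar\delta_j$ by $\kappa(\tau_1\bar\delta_j)^a=2AD\,t_j^\theta$. Then

$$
\|\nabla f(u^j)\|\,\delta\le\tfrac12\kappa\delta^\alpha\quad\text{whenever }\delta>\tau_1\bar\delta_j. \tag{16}
$$

The hypothesis on $\alpha$ is equivalent to $\theta(1-a)/a\ge1$. We can therefore fix $A$ so small, independently of $t_0$, that

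$$
L\delta^2\le\kappa\delta^\alpha\quad(0<\delta\le\Delta_0),\qquad \frac{8AD^2}{t_j}\,\bar\delta_j^{\,1-a}\le\frac\kappa2\quad(j\ge0). \tag{17}
$$

Since $\theta/a\ge1+\theta$, the ratios $\bar\delta_j/t_j$ tend to zero as $t_0\to0$, uniformly in $j$.

Start at $x^0=u^0$, with $t_0$ so small that $\bar\delta_0<\Delta_0$. Cycle $j$ begins at $u^j$ with a sampling radius $\delta>\tau_1\bar\delta_j$ and has three stages.

*Reducing the sampling radius.* While $\delta>\bar\delta_j$, use the constant model $f(u^j)$. It satisfies A4 by (14), (16) and (17), and the iteration is critical. This stage ends with $\tau_1\bar\delta_j<\delta\le\bar\delta_j$.

*Leaving the minimizer.* Apply Lemma 4 with

$$
d=y^{j+1}-u^j,\qquad g=-\frac{\delta\, d}{\beta\|d\|}.
$$

For small $t_0$, we have $\|d\|\ge R/2$, and hence $\mu\le2\delta/(\beta R)$. The actual decrease is $At_j/4$, which for small $t_0$ exceeds $\delta R/\beta\ge|g^\top d|/2$. By (14) and (16), the model error is at most $\kappa\delta^\alpha/2+O(\delta^2)$. Since $\alpha<2$, A4 holds for small $t_0$.

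*Returning.* At $y^{j+1}$, apply Lemma 4 with

$$
g=\nabla f(y^{j+1}),\qquad d=u^{j+1}-y^{j+1}=-(1-\lambda_{j+1})\,y^{j+1}.
$$

We have $\delta\le\beta\|g\|$ for small $t_0$, because $\nabla F(v^*)\ne0$. By (15), $g^\top d=-(1-\lambda_{j+1})At_{j+1}$, while the actual decrease is $At_{j+1}/2$. The lemma therefore applies, with $\mu\le8AD^2/t_j$. By (14) and (17), the model error is at most $L\delta^2/2+\mu\delta^2\le\kappa\delta^\alpha$.

The run is now at $u^{j+1}$ with $\delta>\tau_1\bar\delta_{j+1}$, so the next cycle can begin. All the conditions on $t_0$ are uniform in $j$. Finally, $u^j\to0$ and $y^j\to Rv^*$. ∎

Thus Theorem 2(iii) is sharp for every $\theta\in[1/2,1)$, including its strict inequality. For $p=2$, the objective is a quartic Morse polynomial and the algorithm can fail for all $\alpha\le4/3$. Large even values of $p$ give polynomial counterexamples for every $\alpha<3/2$.

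### 3.2 Smooth functions

For $C^\infty$ objectives, the original tolerance cannot be enlarged by any unbounded factor, however slowly it grows. This remains true when the model gradients are exact.

**Theorem 4** *Given $\kappa>0$ and $\Delta_0$, there is a coercive $f\in C^\infty(\mathbb R^2)$ with the following property. Let $\sigma$ be a non-decreasing function on $(0,\Delta_0]$ such that*

$$
\sigma(\delta)\ge\kappa\delta^2,\qquad \limsup_{\delta\to0}\sigma(\delta)/\delta^2=\infty .
$$

*Then Algorithm 1 has a run with a non-stationary accumulation point in which $g_k=\nabla f(x^k)$ and $|m_k-f|\le\sigma(\delta_k)$ on $B(x^k,\delta_k)$ for all $k$. Every trial step is the exact minimizer of a strictly convex model and has $\rho_k\ge1$.*

*Proof* Let $\psi(\varrho)=e^{-1/\varrho}\sin^2(1/\varrho)$, with $\psi(0)=0$. Take $p=2$, and let $\tilde F\in C^\infty(\mathbb R^2)$ equal $\psi(\|z\|)$ for $\|z\|\le1/8$ and $F(z)$ for $\|z\|\ge1/4$. Put $R=\Delta_0/2$ and $f(x)=A\tilde F(x/R)$, with $A$ so small that $L\le\kappa$ on $B(0,3R)$.

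By (14), the linear Taylor model meets the tolerance. So does the model of Lemma 4 with the exact gradient, provided that $\mu\le\sigma(\delta_k)/(2\delta_k^2)$.

The function $\psi$ has a positive local maximum between any two consecutive zeros. Choose local maximizers $\varrho_j\downarrow0$, with $\varrho_0$ small, such that $t_j=\psi(\varrho_j)/4$ satisfies $t_{j+1}\le t_j/8$. Put $y^j=Rv(t_j)$ and $y^{-1}=Rv^*$. Let $D$ satisfy $\|\nabla f(y^j)\|\le AD$ for all $j$.

Since $\sigma$ is monotone, $\sigma(\delta)/\delta^2$ is unbounded on $\{\Delta_0\tau_1^i:i\ge0\}$. In this set we can choose a decreasing sequence $\bar\delta_j$, with each term as small as we wish, such that

$$
\bar\delta_j\le\beta\min\Big\{\frac{At_j}{R},\|\nabla f(y^j)\|\Big\},\qquad
\frac{\sigma(\bar\delta_j)}{2\bar\delta_j^2}\ge\max\Big\{\frac4\beta,\frac{2AD^2}{t_j}\Big\}. \tag{18}
$$

The positive zeros of $\psi'$ are isolated. Hence $\psi'$ takes all sufficiently small negative values just to the right of $\varrho_j$. If $\bar\delta_j$ is small enough, the segment $[0,y^{j-1}]$ therefore contains a point $u^j$, of norm between $R\varrho_j$ and $2R\varrho_j$, with

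$$
\nabla f(u^j)=-\frac{\bar\delta_j}{\beta}\frac{u^j}{\|u^j\|},\qquad 2At_j\le f(u^j)\le4At_j .
$$

Start at $u^0$. At $u^j$, use the linear Taylor model while $\delta>\bar\delta_j$. These iterations are critical, and they end with $\delta=\bar\delta_j$.

Next, apply Lemma 4 with $g=\nabla f(u^j)$ and $d=y^j-u^j$. Since $\varrho_0$ is small, $y^{j-1}$ and $y^j$ are close to $Rv^*$, and so $d^\top u^j/\|u^j\|\ge R/2$. It follows that $g^\top d<0$ and $\mu\le2\bar\delta_j/(\beta R)\le4/\beta$. Moreover,

$$
\tfrac12|g^\top d|\le\bar\delta_jR/\beta\le At_j\le f(u^j)-f(y^j).
$$

Finally, apply Lemma 4 with $g=\nabla f(y^j)$ and $d=u^{j+1}-y^j$. Here $u^{j+1}=\lambda y^j$ with $0<\lambda\le1/2$, so (15) gives $g^\top d=-(1-\lambda)At_j$. The actual decrease is at least $At_j-4At_{j+1}\ge At_j/2$, and $\mu\le2AD^2/t_j$.

By (18), both steps are trial iterations whose models meet the tolerance. The run visits every $y^j$, and $y^j\to Rv^*$. ∎

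## 4 Lower complexity bounds

In this section $\Omega=\mathbb R^3$, and the objective is the Huber function

$$
f(x)=\begin{cases}x_1^2/2,&|x_1|\le2\varepsilon,\\ 2\varepsilon|x_1|-2\varepsilon^2,&|x_1|>2\varepsilon,\end{cases}
\qquad x^0=\Big(\varepsilon+\frac1{2\varepsilon}\Big)e_1. \tag{19}
$$

It is convex, with $L=1$, $f_{\rm low}=0$ and $f(x^0)=1$. The parameter ranges below include the values used by Verdério et al. (2017).

**Theorem 5** *Let $1<\alpha<2$, $\kappa>0$, $\eta>0$, $\eta_2<1$ and $\tau_2>1$. There is $c>0$ such that, for all small $\varepsilon$, Algorithm 1 applied to (19) has runs of each of the following kinds. They satisfy A4, solve the subproblems exactly, and have $\chi_k=2\varepsilon$ for all $k\le K$.*

*(i) $K\ge\exp(c\varepsilon^{-(3-a)/a})$.*

*(ii) $\Delta_k\le\Delta_0$ for all $k\le K$, and $K\ge c\varepsilon^{-\max\{(3-a)/a,\ 1+1/a^2\}}$.*

*(iii) $\delta_k=\Delta_k\le\Delta_0$ for all $k\le K$, and $K\ge c\varepsilon^{-(3-a)/a}$.*

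*Proof* For later use, we allow $a=1$ in the construction. Put $s=\varepsilon^{1/a}$ and $\omega_k=\kappa\delta_k^{a-1}$.

In all the runs, $\delta_k\le\Delta_0$, $f(x^k)\ge1/4$, and the first component of each step is $O(\varepsilon)$. For small $\varepsilon$, the sampling balls and trial points thus lie in the half-space where $\nabla f=2\varepsilon e_1$. Since $f$ is affine there, A4 holds whenever

$$
E_k\le\kappa\delta_k^a/2\qquad\text{and}\qquad\|H_k\|\le\omega_k. \tag{20}
$$

Define $\bar\delta$ by $\kappa(\tau_1\bar\delta)^a=4\varepsilon$ if $a<1$, and by $\bar\delta=2\beta\varepsilon$ if $a=1$. Let $\bar\pi=\bar\delta/\beta$. Both numbers are constant multiples of $s$, and $\bar\pi\le2\varepsilon$ for small $\varepsilon$. With $t=\bar\pi/(2\varepsilon)$, put

$$
\bar g=\bar\pi\big(t,\sqrt{1-t^2},0\big)^\top .
$$

Then $\|\bar g\|=\bar\pi$ and $2\varepsilon e_1^\top\bar g=\bar\pi^2$. Furthermore,

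$$
\|\bar g-2\varepsilon e_1\|=\sqrt{4\varepsilon^2-\bar\pi^2}<\kappa\delta^a/2\quad\text{for all }\delta>\tau_1\bar\delta .
$$

Recall that a vector $d$ with $\|d\|=\Delta_k$ solves the subproblem if $(H_k+\lambda I)d=-g_k$ for some $\lambda\ge0$ with $H_k+\lambda I$ positive semidefinite (Conn et al. 2000, Sect. 7.2). Let $\Gamma=\max\{2/\tau_1,\sqrt{8/\eta}\}$. We use five types of iteration, each of which satisfies (20).

**T1.** If $\delta_k>\bar\delta$, take $g_k=\bar g$ and $H_k=0$. The iteration is critical.

**T2.** If $\tau_1\bar\delta<\delta_k\le\bar\delta$ and $\bar\pi/\omega_k<\Delta_k$, take $g_k=\bar g$ and $H_k=\omega_kI$. The step is $-\bar g/\omega_k$, and $\rho_k=2$. The radii are unchanged, and $f$ decreases by $\bar\pi^2/\omega_k\le Cs^{3-a}$.

**T3.** Under the conditions of T2, choose $\xi>0$ so that $d=-\bar g/\omega_k+\xi e_3$ has norm $\Delta_k$. For small $\lambda>0$, take

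$$
g_k=\bar g-\lambda\xi e_3,\qquad H_k=\operatorname{diag}(\omega_k-\lambda,\omega_k-\lambda,0).
$$

Then $\pi_k\ge\bar\pi$ and $(H_k+\lambda I)d=-g_k$, so $d$ is an exact trial step. The actual decrease is again $\bar\pi^2/\omega_k$, and $\rho_k\to2$ as $\lambda\to0$. For small $\lambda$, both radii are multiplied by $\tau_2$.

**T4.** If $\omega_k\Delta_k>\Gamma\varepsilon$, take $g_k=2\varepsilon e_1$ and $H_k=-\omega_ke_3e_3^\top$. A boundary point $d=-(2\varepsilon/\omega_k)e_1+\xi e_3$ solves the subproblem, with multiplier $\lambda=\omega_k$. Its ratio is

$$
\rho_k=\frac{4\varepsilon^2/\omega_k}{2\varepsilon^2/\omega_k+\omega_k\Delta_k^2/2}<\frac8{\Gamma^2}\le\eta .
$$

The step is rejected, and $\omega_k\Delta_k$ is multiplied by $\tau_1^a$.

**T5.** If $\omega_k\Delta_k>2\varepsilon$, take $g_k=2\varepsilon e_1$ and $H_k=\omega_kI$. The step is interior, and $\rho_k=2$. The radii are unchanged, and $f$ decreases by $4\varepsilon^2/\omega_k$.

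For (iii), use T1 with $\Delta_{k+1}=\delta_{k+1}$ until $\delta_k\le\bar\delta$. Since $a<1$, we then have $\bar\pi/\omega_k\le Cs^{2-a}<\Delta_k$ for small $\varepsilon$. Hence T2 can be repeated at least $cs^{a-3}$ times while $f\ge1/4$.

For the other runs, take $\Delta_{k+1}=\Delta_k$ in T1. Suppose that a run has reached a state with $f(x^k)\ge1/2$, $\delta_k\le\Delta_0\le\Delta_k$ and $r_k=r$. Then $\omega_k\Delta_k\ge\kappa\Delta_0^a>\Gamma\varepsilon$. Use T4 for as long as it applies. This leaves $r$ unchanged and ends with

$$
2\varepsilon<\omega_k\Delta_k=\kappa\delta_k^a/r\le\Gamma\varepsilon,\qquad\text{so that}\qquad\delta_k\le Cs\,r^{1/a}. \tag{21}
$$

Now repeat T5 while keeping $f\ge1/4$. The number of repetitions is at least

$$
\big\lfloor\omega_k/(16\varepsilon^2)\big\rfloor\ge c\,s^{-1-a}r^{-(1-a)/a}. \tag{22}
$$

For (ii), reach such a state by using T1 until $\delta_k\le\bar\delta$. Then $r\le Cs$, and (22) gives $K\ge c\varepsilon^{-1-1/a^2}$. The longer of this run and the one in (iii) proves (ii).

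For (i), use T1 when $\delta_k>\bar\delta$ and T3 otherwise. For small $\varepsilon$, this keeps $\tau_1\bar\delta<\delta_k\le\Delta_0\le\Delta_k$. We can perform $J\ge cs^{a-3}$ iterations of type T3 with a total decrease of at most $1/2$. At that point $\Delta_k=\tau_2^J\Delta_0$, so

$$
r\le\tau_2^{-J}\le\exp(-cs^{a-3}).
$$

Since $a<1$, (22) proves (i). ∎

A bounded second radius therefore worsens the complexity exponent exactly when $\alpha<3/2$.

Verdério et al. (2017) declare success once $\delta_k$ is below a threshold. The next result concerns this test under their own tolerance.

**Corollary 2** *Assume A1–A4 with $\alpha=2$, and let $\chi_k>\varepsilon$ for all $k<K$, where $\varepsilon\in(0,1/2]$. Then*

$$
\delta_K\ge\exp(-C\varepsilon^{-2}),\qquad\delta_K\ge c\varepsilon^2,\qquad\delta_K\ge c\varepsilon
$$

*in cases (i), (ii) and (iii) of Theorem 1, respectively. If $\kappa>0$, $\eta>0$, $\eta_2<1$ and $\tau_2>1$, each bound is attained on (19) for small $\varepsilon$, up to the values of the constants.*

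*Proof* The bounds follow from (5) and (8). For sharpness, take $a=1$ in the preceding construction. The two runs that use T4 have $r\le\exp(-c\varepsilon^{-2})$ and $r\le C\varepsilon$, and (21) gives $\delta_k\le C\varepsilon r$. With one radius, T1 alone reaches $\delta_k\le2\beta\varepsilon$. ∎

In the worst case, stopping at $\delta_K\le\mathrm{tol}$ thus certifies an accuracy of order $\mathrm{tol}$ at the best iterate with one radius. It certifies only $\mathrm{tol}^{1/2}$ with two bounded radii, and only $(\log(1/\mathrm{tol}))^{-1/2}$ without a bound on $\Delta_k$.

## 5 Model building

Fix $1<\alpha<2$. Suppose that the models are built from approximate values $\tilde f_k(y)$ satisfying

$$
|\tilde f_k(y)-f(y)|\le\kappa_f\delta_k^\alpha\qquad(y\in X_k), \tag{23}
$$

while $\rho_k$ is still computed exactly.

As in Verdério et al. (2017), write a quadratic as $m(x)=w^\top\varphi(x)+b$, where $\varphi(x)$ lists the monomials $x_i^2$, $\sqrt2x_ix_j$ for $i<j$, and $x_i$. Then

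$$
\|w\|^2=\tfrac14\|\nabla^2m\|_F^2+\|\nabla m(0)\|^2. \tag{24}
$$

Support vector regression with tube $\kappa_s\delta_k^\alpha$ solves

$$
\underset{w,b}{\text{minimize}}\ \tfrac12\|w\|^2\quad\text{subject to}\quad|w^\top\varphi(y)+b-\tilde f_k(y)|\le\kappa_s\delta_k^\alpha\quad(y\in X_k). \tag{25}
$$

This hard-margin problem has the same solutions as its penalized form when the penalty parameter is large enough. Under A3 it is feasible and determines $w$ uniquely. The value of $b$ does not affect the algorithm. The choice $\kappa_s=0$ is polynomial interpolation.

All these models satisfy A4 with $\kappa=\kappa_f+\kappa_s$, yet their guarantees change at $\kappa_s=\kappa_f$. Part (i) below compares the solution with a known feasible function, a standard device in the error analysis of support vector regression (Rieger and Zwicknagl 2009; Maddalena et al. 2021).

**Theorem 6** *Assume A1–A3.*

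*(i) Let the models solve (25) with data satisfying (23). Suppose that $\kappa_s>\kappa_f$ and $\{\nabla f(x^k)\}$ is bounded, or that $\kappa_s=\kappa_f$ and $\{x^k\}$ is bounded. Then $\{H_k\}$ is bounded. Consequently, an iterate with $\chi_k\le\varepsilon$ is found within $O(\varepsilon^{-2/a})$ iterations, and $\chi_k\to0$ if $\eta>0$.*

*(ii) Let $0\le\kappa_s<\kappa_f$. Every run satisfying A4 with $\kappa=\kappa_f-\kappa_s$ is produced by (25) for some data satisfying (23). In particular, the failures in Theorems 3–5 occur for interpolation and for every tube narrower than the error bound.*

*Proof* (i) First let $\kappa_s>\kappa_f$. If $L\delta_k^2/2\le(\kappa_s-\kappa_f)\delta_k^\alpha$, the linear Taylor polynomial of $f$ at $x^k$ is feasible in (25). Then (24) gives $\|H_k\|\le2\|\nabla f(x^k)\|$. Otherwise, $\delta_k$ exceeds a fixed positive constant, and Lemma 1 bounds $H_k$.

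Now let $\kappa_s=\kappa_f$. The interpolant of the exact values of $f$ is feasible in (25). By Lemma 3, $\{\delta_k\}$ is bounded. Lemma 1, applied to this interpolant with $\kappa=0$ and $\alpha=2$, then bounds its Hessian and its gradient at $x^k$. Since $\{x^k\}$ is bounded, so is its gradient at the origin. By (24) and optimality, $\{H_k\}$ is bounded.

In both cases, the consequences follow from Theorems 1(iv) and 2(ii).

(ii) Let $m_k=w^\top\varphi+b$ be a model of the given run. By A3, the vectors $(\varphi(y),1)$, $y\in X_k$, form a basis of $\mathbb R^N$. Hence there are numbers $\nu_y$ with

$$
w=\sum_{y\in X_k}\nu_y\varphi(y),\qquad\sum_{y\in X_k}\nu_y=0 .
$$

Define

$$
\tilde f_k(y)=m_k(y)+\kappa_s\delta_k^\alpha\operatorname{sign}\nu_y .
$$

These data satisfy (23), and $m_k$ is feasible in (25). Every feasible $m'=w'^\top\varphi+b'$ satisfies $\nu_y(m'(y)-m_k(y))\ge0$ for each $y$. Summing over $y$ gives $w^\top(w'-w)\ge0$, and therefore

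$$
\|w'\|^2\ge\|w\|^2+\|w'-w\|^2 .
$$

Thus $m_k$ solves (25). ∎

## 6 Conclusion

The two relaxations made by Verdério et al. (2017) limit each other. A tolerance of order $\delta_k^\alpha$ allows model curvature of order $\delta_k^{\alpha-2}$, which is harmless on the sampling ball but not on a much larger trust region. Their exponent $2$ is optimal for smooth objectives. For unconstrained problems with bounded iterates and sufficient decrease, it can be lowered to $3/2$ for analytic objectives and to any value above $4/3$ for Morse objectives, and no further. Every exponent above $1$ suffices if the ratio of the radii stays bounded. Under sufficient decrease and bounded iterates, the same is true of support vector regression with a tube that covers the data error.

Our negative results use worst-case errors in the sample values. They do not settle what happens under independent random errors.
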